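# The Worst-Case Error of Cross Validation for the Maximum Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $K$-fold cross validation estimates the largest mean of $M$ independent random variables with finite variances. Let $S$ be the total variance of the $M$ sample averages. Van Hasselt (2013) stated that the variance of cross validation is at most $S$ and, subject to a conjecture on the bias, that its mean squared error is at most $2S$. The conjecture has since been proved, but we show that both bounds fail for all $K,M\ge2$, and we prove sharp replacements. For every $M$ and every $K\le10$, the worst-case variance and mean squared error are both exactly $4S$. For general $K$ they are of order $\sqrt K\,S$, uniformly in $M$, and for two variables they are $(\sqrt{K/(8\pi)}+O(1))S$. The low-variance variant of cross validation has worst-case variance exactly $4S$ for all $K$ and $M$.

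## 1 Introduction

A learning agent that values a state by its best action must estimate the largest of several means from noisy data. So must an experimenter who reports the performance of the best of several algorithms.

Formally, let $V_1,\dots,V_M$, with $M\ge2$, be independent random variables with means $\mu_i$ and finite variances $\sigma_i^2$. The target is $\mu_*\equiv\max_i\mu_i$. We write $\hat\mu_i$ for the sample average of $V_i$, and we measure the noise in the problem by
$$S\equiv\sum_{i=1}^M\operatorname{Var}(\hat\mu_i).$$

The *maximum estimator* (ME), $\max_i\hat\mu_i$, has non-negative bias. *Cross validation* (CV) selects an index on one part of the data and evaluates it on the other, which makes the bias non-positive. Van Hasselt (2013) analyzed both. For $K$-fold CV he conjectured a bound on the size of the bias and stated the bounds
$$\operatorname{Var}(\hat\mu_*^{\rm CV})\le S,\qquad \operatorname{MSE}(\hat\mu_*^{\rm CV})\le2S\tag{1}$$
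on the variance and the mean squared error (MSE). The first is his Theorem 5 and Corollary 1. The second is deduced from the first and the conjecture. Viakhirev et al. (2026) have proved the conjecture with the sharp constant, which would seem to complete the analysis.

However, both bounds in (1) are false. Take $V_2=0$, and let $V_1$ be $1$ with probability $0.9$ and $-1$ otherwise. With two samples and two folds, the CV estimate is $1$, $-\frac12$ or $0$ with probabilities $0.81$, $0.18$ and $0.01$. Its variance is $0.3366$, whereas $S=0.18$. The published proof bounds the variance of the selected values by that of the sum of all values, and this step misses the randomness of the selection.

In this paper we find the correct bounds. Our main result is that with up to ten folds
$$\operatorname{MSE}(\hat\mu_*^{\rm CV})\le4S$$
for standard CV, for any number of variables and any distributions. The constant $4$ cannot be lowered, even for the variance alone. With more folds the best constant grows like $\sqrt K$.

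**Overview.** We first review related work and fix notation. Section 2 defines the worst-case error, and Section 3 states the bounds. Section 4 gives the examples that prove the lower bounds. Sections 5 and 6 discuss the results and conclude. The remaining proofs are in the appendix.

### 1.1 Related Work

The bias is well understood. Gumbel (1954) and Hartley and David (1954) bound the expected maximum of iid variables, and Aven (1985) allows arbitrary dependence. For independent centered variables with total variance one, Viakhirev et al. (2026) show that the sharp bound is $\sqrt{(M-1)/(2M)}$, and they deduce the sharp bound on the bias of CV. We use their extremal example in Section 4.3. Their inequality is also a special case of our Lemma 1.

The variance is harder, because every fold serves both to select and to evaluate. CV is never worse than a single hold-out estimate (Blum et al., 1999), but here that comparison gives a bound of order $KS$. Du et al. (2026) find the sharp worst-case factor for arbitrary learners, which is also linear in $K$. They measure the error around the random performance of the selected models, in units of the naive variance estimate, so their factor leaves out the loss from selecting a suboptimal index. Our formula for the covariance of two folds is a special case of the one they use.

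Nachum et al. (2025, 2026) show that CV of the majority classifier on $n$ samples has an MSE of order $\sqrt K/n$. Du et al. find the same order when one option is compared with a baseline. Our lower bound of order $\sqrt K$ uses this mechanism, and we do not claim it as new. Lei (2025) discusses the underlying instability of the maximizing index. To our knowledge, the exact constant $4$ and the matching upper bounds of order $\sqrt K$ are new.

### 1.2 Preliminaries

The samples of each variable are split into $K\ge2$ folds of equal size, and $Y_i^k$ is the average of fold $k$ for variable $i$. We use only the following properties. The $Y_i^k$ are independent, and for each $i$ they are identically distributed with mean $\mu_i$ and finite variance $s_i^2$. Thus $\hat\mu_i=\frac1K\sum_kY_i^k$ and $S=\frac1K\sum_is_i^2$.

Van Hasselt (2013) considers two variants. *Low-bias* CV (LBCV) is the standard one:
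$$\hat\mu_*^{\rm LBCV}\equiv\frac1K\sum_{k=1}^KY^k_{I_k},\qquad I_k\equiv\arg\max_i\sum_{l\ne k}Y_i^l .$$
*Low-variance* CV (LVCV) selects on one fold and evaluates on the others:
$$\hat\mu_*^{\rm LVCV}\equiv\frac1{K(K-1)}\sum_{k\ne l}Y^l_{I'_k},\qquad I'_k\equiv\arg\max_iY_i^k .$$
If several indices are maximal, their values are averaged. The variants coincide when $K=2$.

## 2 The Worst-Case Error of an Estimator

For fixed $K$ and $M$, define
$$W_{\rm Var}(\hat\mu_*)\equiv\sup\frac{\operatorname{Var}(\hat\mu_*)}S,\qquad W_{\rm MSE}(\hat\mu_*)\equiv\sup\frac{E(\hat\mu_*-\mu_*)^2}S .$$
The suprema range over all distributions of the fold averages with $S>0$. Clearly $W_{\rm Var}\le W_{\rm MSE}$.

**The Cost of a Non-Positive Bias.** One might hope that another estimator combines a non-positive bias with the MSE bound in (1). With two observations per variable, this is impossible.

**Proposition 1.** *Let $K=2$. Suppose a function $\hat\mu_*$ of the fold averages satisfies $E\hat\mu_*\le\mu_*$ and $\operatorname{MSE}(\hat\mu_*)\le cS$ for all distributions. Then $c\ge4$.*

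Theorem 1 below therefore shows that 2-fold CV is minimax among these estimators.

## 3 Estimators for the Maximum Expected Value

### 3.1 The Maximum Estimator

The ME serves as a benchmark. Since $(\max_i\hat\mu_i-\mu_*)^2\le\sum_i(\hat\mu_i-\mu_i)^2$, its MSE is at most $S$. Equality holds when only one variable is random and it always exceeds the others. Both of its worst-case constants are therefore $1$.

### 3.2 The Cross-Validation Estimators

The following is our main result.

**Theorem 1.** *Let $M\ge2$.*

*(a) If $2\le K\le10$, then*
$$W_{\rm Var}(\hat\mu_*^{\rm LBCV})=W_{\rm MSE}(\hat\mu_*^{\rm LBCV})=4 .$$

*(b) For every $K\ge2$,*
$$\max\Big\{4,\sqrt{\tfrac K{8\pi}}\Big\}\le W_{\rm Var}(\hat\mu_*^{\rm LBCV})\le W_{\rm MSE}(\hat\mu_*^{\rm LBCV})\le3+\sqrt{\tfrac{K+7}8}.$$

*(c) If $M=2$, both constants lie between $\sqrt{K/(8\pi)}$ and $\sqrt{K/(8\pi)}+7$.*

The upper bounds do not come from adding a variance bound to the sharp bias bound. That approach cannot give (a), because the variance alone already uses up $4S$. Instead, the proof plays the correlation between folds against the regret of the selection, which cannot both be extremal. The main tool is Lemma 1, an inequality for the total noise of the variables that are *not* selected. It keeps the constants free of $M$.

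**Corollary 1.** *With $n$ samples per variable, the MSE of LBCV is at most $\big(3+\sqrt{(K+7)/8}\big)\sum_i\sigma_i^2/n$. Hence LBCV is consistent however $K\le n$ grows with $n$. The worst-case MSE of leave-one-out CV is of exact order $\sum_i\sigma_i^2/\sqrt n$.*

For LVCV, more folds increase the worst-case bias but leave the worst-case variance unchanged.

**Theorem 2.** *For all $K,M\ge2$, we have $W_{\rm Var}(\hat\mu_*^{\rm LVCV})=4$ and*
$$K\,\frac{M-1}{2M}\le W_{\rm MSE}(\hat\mu_*^{\rm LVCV})\le(K-2)\frac{M-1}{2M}+4 .$$

When several algorithms are tested on the same data, their scores are dependent. The order $\sqrt K$ remains valid in that case.

**Proposition 2.** *Suppose the vectors $(Y_1^k,\dots,Y_M^k)$ are iid over $k$, with arbitrary dependence between their coordinates. Then $\operatorname{MSE}(\hat\mu_*^{\rm LBCV})\le(26+17\sqrt K)S$.*

## 4 Concrete Illustrations

Three examples prove the lower bounds in Theorems 1 and 2. They are discrete, but adding small continuous noise gives examples with densities and the same limiting ratios.

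### 4.1 A Rare Loss

Let $V_2=\dots=V_M=0$, and let each fold contain $\ell$ samples. Fix $b>0$. Let $V_1$ equal $1-\ell(1+b)$ with probability $\theta$, and $1$ otherwise. We call the first outcome a loss. A fold with exactly one loss has average $-b$, and $S=\theta(1-\theta)\ell(1+b)^2/K$.

As $\theta\to0$, the probability of no loss tends to one, and in that case both estimators equal $1$. Exactly one loss occurs with probability $(1+o(1))K\ell\theta$. If the estimate is then $1-\delta$, it follows that
$$\liminf_{\theta\to0}\frac{\operatorname{Var}(\hat\mu_*)}S\ge\frac{K^2\delta^2}{(1+b)^2}.$$

For LBCV, take $b>K-2$. Then $V_1$ is selected only when the fold with the loss is held out, so $K\delta=K+b$. The ratio tends to $4$ as $b\downarrow K-2$.

For LVCV, the fold with the loss selects a constant variable and all other folds select $V_1$. This gives $K\delta=2+b$, and the ratio tends to $4$ as $b\downarrow0$.

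In both cases the loss is counted twice, once in a value and once in the selection. Thus (1) fails for every $K$, every $M$ and every fold size.

### 4.2 A Near Tie

This example adapts the majority example of Nachum et al. (2026). Let $Y_1^k=\epsilon_k+\eta$, where the $\epsilon_k$ are independent uniform signs and $0<\eta<1/K$. Let the other variables be zero, so that $S=1/K$. As $\eta\to0$, LBCV converges uniformly to the centered variable
$$T=\frac1K\sum_k\epsilon_k\mathbf 1\Big\{\sum_{l\ne k}\epsilon_l\ge0\Big\}.$$
Put $R=\sum_{l\ge3}\epsilon_l$. Since $E[\epsilon_1\mathbf 1\{R+\epsilon_1\ge0\}\mid R]=\frac12\mathbf 1\{R\in\{-1,0\}\}$, we have
$$K\operatorname{Var}(T)\ge\frac12+\frac{K-1}4P(R\in\{-1,0\}).$$
The probability equals $\binom{2h}h4^{-h}$ with $h=\lfloor(K-1)/2\rfloor$. By Wallis' inequality it is at least $(\pi(h+\frac12))^{-1/2}\ge\sqrt{2/(\pi K)}$. Hence $K\operatorname{Var}(T)\ge\sqrt{K/(8\pi)}$.

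### 4.3 A Cascade

This example is due to Viakhirev et al. (2026). Number the variables $j=0,\dots,M-1$, and let $0<\eta<1$. Let $Y_j^k$ equal $j\eta$ with probability $1/(j+1)$, and $j\eta-(j+1)$ otherwise. Its mean is $-j(1-\eta)$ and its variance is $j$, so $S=M(M-1)/(2K)$.

A single fold selects the largest $j$ that takes its high value, and this index is uniformly distributed. The bias of LVCV is therefore $-(1-\eta)(M-1)/2$. As $\eta\to0$, the squared bias divided by $S$ tends to $K(M-1)/(2M)$.

## 5 Discussion

For the usual choices $K=5$ and $K=10$, nothing is worse for standard CV than a rare loss in the best variable. Near ties become the worse case only with more folds. The worst-case root MSE of 10-fold CV is exactly twice that of the ME. These statements concern worst cases, and they do not rank the estimators on a given problem.

Two questions remain open. First, we do not know the largest $K$ for which the constant is $4$. The limit $K\le10$ comes from our estimates, although part (b) of Theorem 1 shows that some limit is necessary. Second, for $M\ge3$ we have not determined the coefficient of $\sqrt K$. The ratio of the two bounds in (b) is always below $2.6$ and tends to $\sqrt\pi$.

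## 6 Conclusion

We replaced the bounds (1) by bounds that hold for all distributions with finite variances. The best constant is exactly $4$ for the variance and MSE of standard CV with at most ten folds, and for the variance of LVCV with any number of folds. For standard CV in general it is of order $\sqrt K$, whatever the number of variables.

## Appendix

**Proof of Proposition 1.** Set variables $2,\dots,M$ to zero, and write the estimate as $t(Y_1^1,Y_1^2)$. A constant first variable has $S=0$, so $t(y,y)=\max(y,0)$.

Let $Y_1^k$ equal $-b<0$ with probability $\theta$, and $1$ otherwise. Let $\bar t$ be the average of $t(1,-b)$ and $t(-b,1)$. At $\theta=1/(1+b)$ we have $\mu_*=0$, so $(1-\theta)^2+2\theta(1-\theta)\bar t\le0$. Hence $\bar t\le0$.

For every $\theta$, the MSE is then at least $2\theta(1-\theta)\mu_*^2$, while $S=\theta(1-\theta)(1+b)^2/2$. Letting $\theta\to0$ and then $b\to0$ gives $c\ge4$. ∎

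**Conventions for Theorems 1 and 2.** The lower bounds were proved in Section 4. For the upper bounds we may assume that all $Y_i^k$ have densities, for the following reason.

Averaging over ties is the same as averaging the estimator over the $M!$ priority orders for breaking ties. Variance and MSE are convex in the estimator, so it suffices to treat one order. Encode it by distinct integers $c_i$, and replace $Y_i^k$ by $Y_i^k+\eta(c_i+U_i^k)$, where the $U_i^k$ are independent and uniform on $(0,1)$. As $\eta\downarrow0$, the new estimator converges to the one with that priority order, pointwise and by dominated convergence in $L^2$. Both $S$ and $\mu_*$ converge too.

After relabeling, shifting and scaling, we also assume
$$\mu_1=\mu_*=0,\qquad\sum_is_i^2=1,\qquad\text{so that }S=1/K .$$

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent, with continuous distribution functions $F_i$ and finite total variance $s^2$. Put $\xi_i=x_i-Ex_i$, $J=\arg\max_ix_i$, $p_j=P(J=j)$ and $F_{-j}=\prod_{i\ne j}F_i$.*

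*(i) For every bounded function $y$ of $(J,x_J)$,*
$$\Big|E\Big[y\sum_{i\ne J}\xi_i\Big]\Big|\le s\sqrt{E\big[y^2(1-F_{-J}(x_J))\big]}.$$

*(ii) $(E\xi_J)^2\le\frac12s^2\big(1-\sum_jp_j^2\big)$.*

*Proof.* (i) Let $x_i'$ be an independent copy of $x_i$, and put
$$\psi_i(t)=-E[\xi_i\mathbf 1\{x_i<t\}]=E[(x_i-x_i')\mathbf 1\{x_i'<t<x_i\}].$$
We need only consider pairs $(j,t)$ with $F_{-j}(t)>0$. Given $J=j$ and $x_J=t$, the conditional mean of $-\sum_{i\ne j}\xi_i$ is $v_j(t)=\sum_{i\ne j}\psi_i(t)/F_i(t)$.

Write $F_{-ij}=\prod_{l\ne i,j}F_l$, and define
$$w_{ij}(t)=E[F_{-ij}(x_i)\mathbf 1\{x_i>t\}],\qquad Q_{ij}(t)=E\Big[\frac{(x_i-x_i')_+^2\,\mathbf 1\{x_i>t\}}{F_{-ij}(x_i)}\Big].$$
Cauchy–Schwarz gives $\psi_i^2\le F_iw_{ij}Q_{ij}$. Moreover, $w_{ij}(t)$ is the probability that $x_i$ exceeds $t$ and is the largest variable other than $x_j$. Thus $\sum_{i\ne j}w_{ij}=1-F_{-j}$. A second application of Cauchy–Schwarz gives
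$$v_j^2\le(1-F_{-j})\,Q_j,\qquad Q_j\equiv\sum_{i\ne j}Q_{ij}/F_i .$$

The pair $(J,x_J)$ has law $F_{-j}(t)\,dF_j(t)$. By Tonelli's theorem, with $0/0=0$,
$$EQ_J(x_J)\le\sum_iE\Big[(x_i-x_i')_+^2\sum_{j\ne i}\frac{\int_{t<x_i}F_{-ij}(t)\,dF_j(t)}{F_{-ij}(x_i)}\Big].$$
The numerators in the inner sum add up to $F_{-i}(x_i)$, and each denominator is at least $F_{-i}(x_i)$. So the inner sum is at most one. Since $E(x_i-x_i')_+^2=\operatorname{Var}(x_i)$, we get $EQ_J(x_J)\le s^2$. Cauchy–Schwarz applied to $E[y\,v_J(x_J)]$ now proves (i).

(ii) Let $\Theta=EF_{-J}(x_J)=\sum_jE[F_{-j}(x_j)^2]$. Since $E\sum_i\xi_i=0$, part (i) with $y=1$ gives $(E\xi_J)^2\le s^2(1-\Theta)$. We also have $E\xi_J=\sum_j\operatorname{Cov}(\xi_j,F_{-j}(x_j))$. Cauchy–Schwarz, as in Hartley and David (1954), then gives $(E\xi_J)^2\le s^2(\Theta-\sum_jp_j^2)$. Average the two bounds. ∎

**Notation for LBCV.** Let $m=K-1$ and $Z_i^k=Y_i^k-\mu_i$. To describe the selection made without fold 2, put
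$$\xi_i=\frac1{\sqrt m}\sum_{k\ne2}Z_i^k,\qquad d_i=-\sqrt m\,\mu_i\ge0,\qquad x_i=\xi_i-d_i .$$
Then $I\equiv I_2$ maximizes $x_i$, and $\operatorname{Var}(\xi_i)=s_i^2$. Let $p_i=P(I=i)$, and let $g=d_I$ be the scaled regret. Because $x_I\ge x_1=\xi_1$,
$$0\le g\le\xi_I-\xi_1.\tag{2}$$

Let $R=\sum_{k\ge3}Y^k\in\mathbb R^M$, and define the random matrix
$$A_{ij}=E[Z_i^1\mathbf 1\{I=j\}\mid R].$$
The indicator is non-decreasing in $Z_j^1$ and non-increasing in every other $Z_i^1$, and these variables are independent and centered. Using also the symmetry between folds, we obtain
$$A_{ij}\le0\ \ (i\ne j),\qquad A_{ii}=\sum_{j\ne i}|A_{ij}|,\qquad\sqrt m\,EA_{ij}=E[\xi_i\mathbf 1\{I=j\}].\tag{3}$$

**Lemma 2.** *We have $K\operatorname{MSE}(\hat\mu_*^{\rm LBCV})\le a+C+L$, where*
$$a=\sum_ip_is_i^2,\qquad C=m\,E\operatorname{tr}(A^2),\qquad L=-2E\Big[g\sum_{i\ne I}\xi_i\Big]+Eg^2+\frac{(Eg)^2}m .$$

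*Proof.* The error is $N-G$, where $N=\frac1K\sum_kZ^k_{I_k}$ and $G=\frac1{K\sqrt m}\sum_kd_{I_k}$.

Given $R$, the index $I_1$ depends only on fold 2, and $I_2$ only on fold 1. Hence $E[Z^1_{I_1}Z^2_{I_2}\mid R]=\sum_{i,j}A_{ij}A_{ji}$, and so $K\,EN^2=a+C$.

Let $P_i=P(I_1=i\mid R)$. Since $E[Z^k_{I_k}d_{I_k}]=0$, (3) gives
$$-K\,E[NG]=-\sqrt m\sum_{i,j}d_jE[P_iA_{ij}]\le-\sqrt m\sum_{i\ne j}d_j\,EA_{ij}=-E\Big[g\sum_{i\ne I}\xi_i\Big].$$

Finally, $G$ is a U-statistic of degree $m$ in $K$ iid folds. The variance of such a statistic is at most $m/K$ times that of its kernel (Hoeffding, 1948). Thus $K\,EG^2\le\operatorname{Var}(g)+\frac Km(Eg)^2=Eg^2+(Eg)^2/m$. ∎

We now separate the optimal variable from the others. Let $\mathcal F$ be generated by all folds of variables $2,\dots,M$, and let $F_i$ be the distribution function of $x_i$. Define
$$J=\arg\max_{j\ge2}x_j,\qquad q=P(I\ne1\mid\mathcal F)=F_1(x_J),\qquad\beta=\frac{E[\xi_1\mathbf 1\{I=1\}\mid\mathcal F]}{s_1}\ge0 .$$
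By Cauchy–Schwarz, $\beta^2=r\,q(1-q)$ for an $\mathcal F$-measurable $r\in[0,1]$. We set $r=0$ when $q\in\{0,1\}$. The next two lemmas show that the optimal variable can contribute much to $L$ only when $r$ is large, and that a large $r$ limits its contribution to $C$.

**Lemma 3.** *For $\kappa\in\{0,1\}$ and $c=3-\kappa-1/m$,*
$$L\le s_1^2\,E[r(3-\kappa q)]+\sum_{j\ge2}s_j^2\,\frac{5-4p_j}c .$$
*In particular, $L\le3$.*

*Proof.* Let $y=E[g\mid\mathcal F]=d_Jq$ and $\Xi=\sum_{i\ne1,J}\xi_i$. Let $\gamma=-E[g\xi_1]=s_1E[d_J\beta]$. The first term of $L$ equals $2\gamma-2E[y\Xi]$. Moreover,
$$Eg^2\le\gamma+E[y\xi_J],\qquad Eg^2=E[d_J^2q(1-q)]+Ey^2,\qquad(Eg)^2\le Ey^2,$$
where the first relation follows from (2). Write $Eg^2=4Eg^2-3Eg^2$, and apply the first two relations to the respective terms. This gives $L\le L_1+L_2$, where
$$L_1=E\big[6s_1\beta d_J-d_J^2\,q\,(3(1-q)+\kappa q)\big],\qquad L_2=4E[y\xi_J]-2E[y\Xi]-c\,Ey^2 .$$

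The integrand of $L_1$ is non-positive when $q\in\{0,1\}$. Otherwise, maximizing over $d_J$ bounds it by
$$s_1^2\,\frac{9r(1-q)}{3(1-q)+\kappa q}\le s_1^2\,r(3-\kappa q).$$

For $L_2$, let $\Phi=\prod_{i\ne1,J}F_i(x_J)$, and split $y^2=y^2(1-\Phi)+y^2\Phi$. Apply Lemma 1(i) to $x_2,\dots,x_M$, and use $2uv-cv^2\le u^2/c$. This gives
$$-2E[y\Xi]-c\,E[y^2(1-\Phi)]\le\frac1c\sum_{j\ge2}s_j^2 .$$

Next let $f_j=P(I=j\mid x_j)=\prod_{i\ne j}F_i(x_j)$. Then
$$E[y\xi_J]=\sum_{j\ge2}d_jE[\xi_jf_j],\qquad E[y^2\Phi]=\sum_{j\ge2}d_j^2\,Ef_j^2 .$$
Since $Ef_j^2\le Ef_j=p_j$, we have $(E[\xi_jf_j])^2\le s_j^2(Ef_j^2-p_j^2)\le s_j^2(1-p_j)Ef_j^2$. Completing the square in each $d_j$ gives
$$4E[y\xi_J]-c\,E[y^2\Phi]\le\frac4c\sum_{j\ge2}s_j^2(1-p_j).$$

Adding the three bounds proves the first claim. For $\kappa=0$ we have $c\ge2$, so every $s_i^2$ has coefficient at most $3$. ∎

**Lemma 4.** *The term $C$ satisfies*
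$$C\le\sqrt{\tfrac m8\Big(1-\sum_ip_i^2\Big)}\tag{4}$$
*and*
$$C\le s_1^2\,E\min\Big\{2q(1-q)\big(r+m(1-r)\big),\ \sqrt{m\,r\,q(1-q)}\Big\}+\sum_{j\ge2}s_j^2\sqrt{m\,p_j(1-p_j)}.\tag{5}$$

*Proof.* Given $R$, the variables $Z_i^1/s_i$ are centered and orthonormal. Bessel's inequality therefore gives $\sum_iA_{ij}^2/s_i^2\le\operatorname{Var}(\mathbf 1\{I=j\}\mid R)\le\frac14$. By the AM–GM inequality,
$$\operatorname{tr}(A^2)=\sum_{i,j}A_{ij}A_{ji}\le\sum_{i,j}\frac{s_j^2}{s_i^2}A_{ij}^2\le\frac14 .$$
By (3), $|A_{ij}|\le A_{ii}$, so also $0\le\operatorname{tr}(A^2)\le(\operatorname{tr}A)^2$. The geometric mean of the two bounds is $\frac12\operatorname{tr}A$. Hence $C\le\frac12\sqrt m\,E\xi_I$, and (4) follows from Lemma 1(ii).

For (5), note that (3) gives $\operatorname{tr}(A^2)\le\sum_{i,j}A_{ij}^2\le2\sum_iA_{ii}^2$. For $j\ge2$ we use $0\le A_{jj}\le s_j/2$ and $\sqrt m\,EA_{jj}\le s_j\sqrt{p_j(1-p_j)}$. These bound $2m\,EA_{jj}^2$ by the corresponding term of (5).

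For the first variable, let
$$B=s_1^{-1}E[Z_1^1\mathbf 1\{I=1\}\mid\mathcal F,Z_1^3,\dots,Z_1^K].$$
Then $A_{11}=s_1E[B\mid R]$, so $EA_{11}^2\le s_1^2EB^2$. In the rest of this proof, all moments are conditional on $\mathcal F$.

We have $0\le B\le\frac12$ and $EB=\beta/\sqrt m$. Hence $2m\,EB^2\le\sqrt m\,\beta$, which is the second entry of the minimum.

The variables $\xi_1/s_1$ and $(B-EB)Z_1^1/s_1$ are centered and orthogonal, with squared norms $1$ and $\operatorname{Var}(B)$. Their inner products with $\mathbf 1\{I=1\}$ are $\beta$ and $\operatorname{Var}(B)$. Bessel's inequality gives $\beta^2+\operatorname{Var}(B)\le q(1-q)$. Therefore
$$m\,EB^2=\beta^2+m\operatorname{Var}(B)\le q(1-q)\big(r+m(1-r)\big),$$
which gives the first entry. ∎

**Proof of Theorem 1.** (a) The case $K=2$ is contained in Theorem 2, whose proof does not use Theorem 1. So let $2\le m\le9$. We combine Lemma 2, Lemma 3 with $\kappa=1$, and (5). It suffices to show that each $s_i^2$ receives a coefficient of at most $4$.

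For $j\ge2$, write $p=p_j$. The coefficient is $p+\sqrt{mp(1-p)}+(5-4p)/c$, with $c=2-1/m$. It is at most $4$ if and only if
$$\sqrt{mp(1-p)}\le(3-1/c)\,p+(4-5/c)(1-p).$$
Both weights on the right are positive. By AM–GM, it is enough that $m\le4(3-1/c)(4-5/c)$. For $m=2$ the right side is $56/9$. For $m\ge3$ we have $1/c\le3/5$, so it is at least $48/5>9$.

For the first variable, $p_1=E(1-q)$. Since $m\le9$, it is enough to show that for all $q,r\in[0,1]$,
$$1-q+r(3-q)+\min\Big\{2q(1-q)(9-8r),\ 3\sqrt{r\,q(1-q)}\Big\}\le4 .$$

If $r\le0.76$, we use the second entry of the minimum. The left side then increases with $r$. At $r=0.76$ the claim reads
$$\sqrt{6.84\,q(1-q)}\le0.72(1-q)+2.48\,q .$$
This follows from AM–GM, since $4\cdot0.72\cdot2.48=7.1424>6.84$.

If $r\ge0.76$, we use the first entry. The left side is then affine in $r$, so we check the endpoints. At $r=1$ it equals $4-2q^2$. At $r=0.76$ the claim reads $5.84q^2-4.08q+0.72\ge0$. This holds because the discriminant is $16.6464-16.8192<0$.

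(b) Let $u=(\sum_ip_i^2)^{1/2}$, so that $a\le\max_ip_i\le u$. By (4) and Cauchy–Schwarz,
$$a+C\le u+\sqrt{m/8}\,\sqrt{1-u^2}\le\sqrt{1+m/8}.$$
The claim follows from Lemma 2 and $L\le3$.

(c) Since $a+L\le4$, it suffices to prove $C\le\sqrt{m/(8\pi)}+\frac52$. Let $D=Z_1^1-Z_2^1$, which is centered with variance one. Let $\zeta=\xi_1-\xi_2$, the normalized sum of $m$ independent copies of $D$. For $M=2$,
$$0\le\operatorname{tr}A=E[D\mathbf 1\{I=1\}\mid R]\le\tfrac12E|D|,\qquad\sqrt m\,E\operatorname{tr}A=E[\zeta\mathbf 1\{I=1\}]\le\tfrac12E|\zeta| .$$
Since $\operatorname{tr}(A^2)\le(\operatorname{tr}A)^2$, we get $C\le\frac14\sqrt m\,E|D|\,E|\zeta|$. It remains to show that
$$E|D|\;E|\zeta|\le\sqrt{2/\pi}+10/\sqrt m.\tag{6}$$

Let $u=E[D^2\mathbf 1\{|D|>5\}]$ and $\theta=P(|D|>5)\le u/25$. Let $\nu$ and $\sigma^2$ be the mean and variance of $D$ given $|D|\le5$. Then $(1-\theta)|\nu|\le u/5$ and $(1-\theta)(\sigma^2+\nu^2)=1-u$. It follows that
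$$\sigma^2\le1-\tfrac{23}{24}u,\qquad1-(1-\theta)\sigma^2\le\tfrac{25}{24}u .$$
Also $E|D|\le\sqrt{1-u}+u/5$. So both $\sigma$ and $E|D|$ are at most $\lambda\equiv\sqrt{1-0.56u}$.

Condition on which copies of $D$ exceed $5$ in absolute value, and on their values. Let $\zeta_0$ be the conditional mean of $\zeta$, so that $E\zeta_0^2=1-(1-\theta)\sigma^2$.

We use the mean central limit theorem of Goldstein (2010). It states that a sum of iid centered variables $X_k$ is within Wasserstein-1 distance $E|X_1|^3/EX_1^2$ of the centered normal law with the same variance. Here the centered summands are bounded by $10/\sqrt m$. Conditionally, $\zeta-\zeta_0$ is therefore within distance $10/\sqrt m$ of a centered normal law with variance at most $\lambda^2$. This is trivial if its conditional variance is zero.

For a standard normal $\omega$, the function $E|z+\lambda\omega|$ increases with $\lambda$. It is even in $z$, with second derivative at most $\sqrt{2/\pi}/\lambda$. Hence
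$$E|\zeta|\le\sqrt{2/\pi}\,\Big(\lambda+\frac{E\zeta_0^2}{2\lambda}\Big)+\frac{10}{\sqrt m}.$$
Multiply by $E|D|\le\lambda\le1$. Since $\lambda^2+\frac{25}{48}u\le1$, this proves (6). ∎

**Proof of Corollary 1.** Substitute $S=\sum_i\sigma_i^2/n$ in Theorem 1(b). For $K=n$, the fold averages in Section 4.2 are single samples, so the lower bound applies. ∎

**Proof of Theorem 2.** LVCV selects on a single fold, so we use $\xi_i$, $I$, $g$ and $a$ as above with $m=1$. By (2), $g\le|\max_{j\ge2}\xi_j-\xi_1|$. Independence then gives
$$Eg^2\le E\big(\max_{j\ge2}\xi_j\big)^2+s_1^2\le1 .$$

LVCV is a U-statistic of degree two, whose kernel is the symmetrization of $Y^2_{I'_1}$. Symmetrization does not increase the variance, so Hoeffding's bound gives
$$K\operatorname{Var}(\hat\mu_*^{\rm LVCV})\le2\operatorname{Var}(Y^2_{I'_1})=2a+2\operatorname{Var}(g)\le4-2(Eg)^2 .$$
The bias is $-Eg$, so $K\operatorname{MSE}\le4+(K-2)(Eg)^2$. Finally, (2), Lemma 1(ii) and $\sum_ip_i^2\ge1/M$ give $(Eg)^2\le(E\xi_I)^2\le(M-1)/(2M)$. ∎

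**Proof of Proposition 2.** By convexity we may break ties with a fixed priority order. Let $I_0$ maximize $\hat\mu_i$. Since $I_k$ is maximal once fold $k$ is removed, $Y^k_{I_0}\ge Y^k_{I_k}$. Therefore
$$H\equiv\max_i\hat\mu_i-\hat\mu_*^{\rm LBCV}=\frac1K\sum_k\big(Y^k_{I_0}-Y^k_{I_k}\big)\ge0 .$$

Let $Z^k=(Y_i^k-\mu_i)_i$ and $G=\frac1K\sum_k(\mu_*-\mu_{I_k})$. With the Euclidean norm, $\mu_*-\mu_{I_k}\le\sqrt2\,\|\frac1{K-1}\sum_{l\ne k}Z^l\|$. Hence $EG^2\le2KS/(K-1)\le4S$. Together with Section 3.1, this gives $EH\le3\sqrt S$.

Let $\rho=\frac{\sqrt2}K\sum_k\|Z^k\|$. Then $H\le\rho+G$, $E\rho\le\sqrt{2KS}$ and $\operatorname{Var}(\rho)\le2S$. Because $H\ge0$,
$$EH^2\le EH\,E\rho+E[H(\rho-E\rho+G)]\le3\sqrt{2K}\,S+(2+\sqrt2)\sqrt{S\,EH^2}.$$
By AM–GM, $EH^2\le(6\sqrt{2K}+12)S$. The MSE is at most $2S+2EH^2\le(26+17\sqrt K)S$. ∎
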